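\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathop{\mathrm{cost}}\nolimits}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\begin{document}
\title{On one-pass ultrametric $k$-median selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the points of an ultrametric space go by once and only $s$ of
them can be kept at a time.
We show that the best deterministic approximation ratio for $k$-median is
exactly $(s+1)/(s+1-k)$, for all $1\le k\le s$.
In particular, a $(1+\epsilon)$-approximate $1$-median takes exactly
$\lceil 1/\epsilon\rceil$ kept points, whereas keeping a point in every ball
with more than an $\epsilon$ fraction of the points takes
$\Omega((1/\epsilon)\log(1/\epsilon))$.
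\end{abstract}

\section{Introduction}

An ultrametric on a set $M$ is a symmetric function
$d\colon M\times M\to[0,\infty)$ that vanishes exactly on the diagonal and obeys
$$d(x,z)\le\max\{d(x,y),\,d(y,z)\}$$
for all $x$, $y$, $z\in M$.
Write $n=|M|$ and $d(x,Z)=\min_{z\in Z}d(x,z)$.
The goal of {\sc ultrametric $k$-median} is a nonempty $Z\subseteq M$ with
$|Z|\le k$ that minimizes
$$\cost(Z)=\sum_{x\in M}d(x,Z).$$
For $k=1$, Chang shows that the size of the space is immaterial:

\begin{theorem}[\cite{Cha19}]\label{chang}
For each $\epsilon>0$, a $(1+\epsilon)$-approximate $1$-median of an
ultrametric space can be found with probability greater than $1-\epsilon$ in
$O((\log^2(1/\epsilon))/\epsilon^3)$ time.
\end{theorem}

Chang's algorithm touches only $O((\log(1/\epsilon))/\epsilon^2)$ random points.
So when the points go by one at a time, it is enough to keep that many.
How many points really have to be kept, and is randomness needed?

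To make this precise, let $M=\{1,2,\ldots,n\}$ arrive in increasing order.
An {\em $s$-point algorithm} keeps a set $S$ of at most $s$ points.
When $i$ arrives, it may query any distances within $S\cup\{i\}$, after which it
chooses at most $s$ of these points to keep and discards the rest forever.
The algorithm may know $n$, may remember any other information and may name
discarded points in its output.
It queries at most $ns$ distinct pairs.
In general metric spaces, this dooms deterministic algorithms with a constant $s$
(see~\cite{CF25} for $k>1$):

\begin{theorem}[\cite{Cha18}]
No deterministic algorithm making $O(n^{1+o(1)})$ queries finds an
$O(1)$-approximate $1$-median in every metric space.
\end{theorem}

At the other extreme are streams of items that are merely equal or unequal.
For them, the algorithm of Misra and Gries~\cite{MG82} has the following
guarantee, due to Berinde et al.

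\begin{theorem}[\cite{BICS10}]\label{mg}
With $s\ge k$ counters, the Misra--Gries algorithm underestimates each frequency
by at most $m/(s+1-k)$, where $m$ is the total frequency of all but the $k$ most
frequent items.
\end{theorem}

If equal items are at distance $0$ and unequal ones at distance $1$, then $m$ is
the optimal cost, and the $k$ largest counters give a
$((s+1)/(s+1-k))$-approximation.
An ultrametric, however, consists of up to $n-1$ nested notions of equality, one
for each distance, and they are not known in advance.
Applying Theorem~\ref{mg} to each of them keeps $s$ points {\em per level}.

This paper shows that the levels cost no extra points.
Section~\ref{secalg} gives a deterministic $s$-point algorithm for
{\sc ultrametric $k$-median} with an approximation ratio of
$$\rho_k\stackrel{\text{def.}}{=}\frac{s+1}{s+1-k},$$
and one run serves all $k\le s$.
For an extra factor of $1+\delta$, Section~\ref{secnum} reduces the rest of its
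memory to $O((s/\delta)\log((s\log n)/\delta))$ numbers, whatever the range of
the distances.
Section~\ref{seclow} shows that $\rho_k$ is optimal.
Hence the number of points that a deterministic $(1+\epsilon)$-approximation
algorithm must keep is exactly
$$k-1+\left\lceil\frac{k}{\epsilon}\right\rceil.$$
Section~\ref{seclow} also shows that randomness saves at most a constant factor.

One might expect to prove this by keeping a point in every ball with more than
$\epsilon n$ points.
The Misra--Gries algorithm does so for a single level, and one of the kept points
would be a $(1+O(\epsilon))$-approximate $1$-median by the key lemma behind
Theorem~\ref{chang}~\cite[Lemma~3]{Cha19}.
Section~\ref{secballs} shows that this task needs
$\Omega((1/\epsilon)\log(1/\epsilon))$ points deterministically.
So the levels do matter for finding large balls, although they do not for finding
medians.

We know of no earlier work on one-pass {\sc ultrametric $k$-median}.
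When the whole hierarchy is given as a tree, Draganov et al.~\cite{DWJ25} solve
the problem exactly for all $k$.
Streaming coresets for general metrics are randomized and grow with
$n$~\cite{BFL16}, and the merge-and-reduce method loses factors of
$\log n$~\cite{HM04}.
In Euclidean spaces, randomized algorithms avoid such
factors~\cite{CWZ23,WWXZ26}.

\section{Algorithm}\label{secalg}

Write $[n]=\{1,2,\ldots,n\}$ and $t^+=\max\{t,0\}$.
Fix an ultrametric $d$ on $[n]$, and assume $n>s$, for otherwise all points can
be kept.
A ball is a set $B(x,r)=\{y\mid d(x,y)\le r\}$ with $r\ge0$.
We use two standard properties of ultrametrics: every point of a ball is a center
of it, and $d(x,y)<d(x,z)$ implies $d(y,z)=d(x,z)$.
Applying $d(x,Z)\le\max\{d(x,y),d(y,Z)\}$ in both directions gives a third.

\begin{fact}\label{handover}
If $h\ge d(x,y)$, then $\max\{d(x,Z),h\}=\max\{d(y,Z),h\}$ for all nonempty
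$Z\subseteq[n]$.
\end{fact}

Algorithm {\sf grow radii} in Fig.~\ref{figalg} gives each kept point $x$ a
multiset $R_x$ of numbers, called radii.
A radius $h\in R_x$ stands for a past point known only to lie in $B(x,h)$.
Accordingly, the algorithm estimates $\cost(Z)$ by
\begin{equation}\label{defF}
F(Z)\stackrel{\text{def.}}{=}\sum_{x\in S}\,\sum_{h\in R_x}\max\{d(x,Z),h\}.
\end{equation}
By Fact~\ref{handover}, $x$ can pass its radii to its nearest kept neighbor once
they all reach that neighbor.
Line~7 grows all multisets by the same total amount until this happens to one of
them.
It is feasible because $w\le w_x$ for all $x\in S$.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$;
\FOR{$i=1,2,\ldots,n$}
\STATE $S\leftarrow S\cup\{i\}$; $R_i\leftarrow\{0\}$;
\IF{$|S|=s+1$}
\STATE For each $x\in S$, $a_x\leftarrow d(x,S\setminus\{x\})$ and
$w_x\leftarrow\sum_{h\in R_x}(a_x-h)^+$;
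\STATE $u\leftarrow\argmin_{x\in S}w_x$; $w\leftarrow w_u$;
\STATE For each $x\in S$, raise the smallest radii in $R_x$ to a common value, at
most $a_x$, so that the sum of $R_x$ grows by exactly $w$;
\STATE Pick $v\in S\setminus\{u\}$ with $d(u,v)=a_u$, move all of $R_u$ into
$R_v$ and remove $u$ from $S$;
\ENDIF
\ENDFOR
\STATE For $k=1,2,\ldots,s$,
$z_k\leftarrow\argmin_{z\in S\setminus\{z_1,\ldots,z_{k-1}\}}
F(\{z_1,\ldots,z_{k-1},z\})$;
\RETURN $z_1,z_2,\ldots,z_s$;
\end{algorithmic}
\caption{Algorithm {\sf grow radii}, with ties broken by index}
\label{figalg}
\end{figure}

\begin{lemma}\label{disjoint}
After line~5, for each nonempty $Z\subseteq[n]$, at most $|Z|$ points $x\in S$
satisfy $d(x,Z)<a_x$.
\end{lemma}
\begin{proof}
Otherwise some $z\in Z$ and distinct $x$, $y\in S$ satisfy $d(x,z)<a_x$ and
$d(y,z)<a_y$. Then
$$d(x,y)\le\max\{d(x,z),d(y,z)\}<\max\{a_x,a_y\}\le d(x,y),$$
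a contradiction.
\end{proof}

So line~7 works on $s+1$ multisets, possibly at very different scales, and a set
of $k$ centers notices at most $k$ of them.
This permits the counting argument behind Theorem~\ref{mg}, which Ghashami et
al.~\cite{GLPW16} also use for matrices.

\begin{lemma}\label{sandwich}
At the end of {\sf grow radii}, for all $k\le s$ and all $Z\subseteq[n]$ with
$1\le|Z|\le k$,
$$\cost(Z)\le F(Z)\le\rho_k\cdot\cost(Z).$$
\end{lemma}
\begin{proof}
Fix $Z$ and follow $F(Z)$, which is initially $0$, through the run.
Line~3 increases it by $d(i,Z)$.
In line~7, the inner sum of~(\ref{defF}) for $x$ is unchanged if
$d(x,Z)\ge a_x$, because no radius is raised beyond $a_x$.
Otherwise it increases by an amount in $[0,w]$.
By Lemma~\ref{disjoint}, line~7 thus increases $F(Z)$ by an amount in $[0,kw]$.
As $w=w_u$, all radii in $R_u$ are now at least $a_u$.
So line~8 preserves $F(Z)$ by Fact~\ref{handover}.
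With $\Delta$ denoting the sum of $w$ over the run,
$$\cost(Z)\le F(Z)\le\cost(Z)+k\Delta.$$
On the other hand, $F(Z)$ is at least the sum of all radii, which is
$(s+1)\Delta$. Therefore
$$F(Z)\le\cost(Z)+\frac{k}{s+1}\cdot F(Z),$$
which rearranges to $F(Z)\le\rho_k\cdot\cost(Z)$.
\end{proof}

It remains to minimize $F$.
Greedy selection is known to be optimal for such objectives on
trees~\cite{Ste05,DWJ25}.
For completeness, we include the usual exchange argument.

\begin{lemma}\label{greedy}
Whatever the multisets $R_x$ are, line~11 makes $\{z_1,\ldots,z_k\}$ a minimizer
of $F$ among the nonempty subsets of $[n]$ of size at most $k$, for each $k\le s$.
\end{lemma}
\begin{proof}
If $y$ is a point of $S$ nearest to $z\in[n]$, then
$d(x,y)\le\max\{d(x,z),d(z,y)\}=d(x,z)$ for all $x\in S$.
So replacing a center $z$ by $y$ does not increase $F$, and neither does adding a
center.
Hence some minimizer $Z$ is a $k$-subset of $S$.

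Suppose that $Z$ contains $Y=\{z_1,\ldots,z_j\}$ but not $z=z_{j+1}$, where
$0\le j<k$.
Let $y$ be a point of $Z\setminus Y$ nearest to $z$, and put
$Z'=(Z\setminus\{y\})\cup\{z\}$.
By induction on $j$, it suffices to show that $Z'$ is a minimizer too.

We claim that each ball $B$ meets at least as many of the two sets $Z'$,
$Y\cup\{y\}$ as of the two sets $Z$, $Y\cup\{z\}$.
This is clear if $B$ meets $Y$, or if $B$ contains both or neither of $y$ and $z$.
In the remaining cases, $B$ meets $Z'$ or $Y\cup\{y\}$, so we need only check that
it misses $Z$ or $Y\cup\{z\}$.
If $z\notin B$, then $B$ misses $Y\cup\{z\}$.
If $z\in B$, then $z$ is a center of $B$ and $y\notin B$, so $B$ misses $Z$ by the
choice of $y$.

Because
$$\max\{d(x,Z),h\}=h+\int_h^\infty\mathbf{1}\left[Z\cap B(x,r)=\emptyset\right]dr,$$
the claim gives $F(Z')+F(Y\cup\{y\})\le F(Z)+F(Y\cup\{z\})$.
Line~11 ensures $F(Y\cup\{z\})\le F(Y\cup\{y\})$, so $F(Z')\le F(Z)$.
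\end{proof}

\begin{theorem}\label{main}
Algorithm {\sf grow radii} is a deterministic $s$-point algorithm.
For all $1\le k\le s$, its first $k$ outputs form a $\rho_k$-approximate solution
to {\sc ultrametric $k$-median}.
\end{theorem}
\begin{proof}
All queries are within $S$.
For an optimal solution $Z^*$, Lemmas~\ref{sandwich}--\ref{greedy} give
$$\cost(\{z_1,\ldots,z_k\})\le F(\{z_1,\ldots,z_k\})\le F(Z^*)
\le\rho_k\cdot\cost(Z^*).$$
\end{proof}

Every positive power of an ultrametric is an ultrametric.
So running {\sf grow radii} on $d^2$ gives the same ratio for $k$-means.

\section{Storing few numbers}\label{secnum}

As written, {\sf grow radii} stores $n$ radii.
We now reduce the number of distinct ones, so that each $R_x$ is a short list of
values with multiplicities.
Like a distance, a radius counts as one number.

Let $0<\delta\le1/6$, $\beta=\delta/(1+\ln n)$ and $\gamma=(s+1)/\delta$.
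Round each positive distance up to an integer power of $1+\delta$.
The result is an ultrametric, to which $d$ and $\cost$ refer until the proof of
Theorem~\ref{compact}.
Call the intervals $[(1+\delta)^j,(1+\delta)^{j+1})$, $j\in\mathbb{Z}$, cells.
For $x\in S$, let $N_x=|R_x|$ and let $W_x$ be the total amount that line~7 has
added to the radii now in $R_x$.
So $W_x$ starts at $0$, line~7 adds $w$ to it, and line~8 adds $W_u$ to $W_v$.
Consider three operations, each applied to all $x\in S$:
\begin{enumerate}
\item[(a)] Raise each radius in $R_x$ below $\beta W_x/N_x$ to that value.
\item[(b)] Lower each radius in $R_x$ above $\gamma W_x/N_x$ to that value.
\item[(c)] In each cell, replace the radii of $R_x$ by as many copies of their mean.
\end{enumerate}
The modified algorithm performs (a) after line~7, and performs (a), (b) and (c) in
this order after line~8.

For the analysis, let $E_x$ be the total amount that (a) has added to $R_x$, and
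$L_x$ the total amount that (b) has removed.
Line~8 adds $E_u$ to $E_v$ and $L_u$ to $L_v$.
At all times,
\begin{equation}\label{balance}
L_x+\sum_{h\in R_x}h=W_x+E_x.
\end{equation}

\begin{lemma}\label{floor}
At all times, $E_x\le\delta W_x$ for all $x\in S$.
\end{lemma}
\begin{proof}
Let $H(N)=\sum_{j=1}^N1/j$.
As $H(n)\le1+\ln n$, it suffices to prove $E_x\le\beta W_xH(N_x)$ by induction.
Just before line~7, and just before line~8, all radii in $R_x$ are at least
$\beta W_x/N_x$: this holds for a new point, (a) restores it, and (b)--(c)
preserve it.

Line~7 increases $W_x$ by $w$.
So the next application of (a) increases $E_x$ by at most
$\beta w\le\beta wH(N_x)$.

For line~8, use the values just before it and put $N=N_u+N_v$.
The next application of (a) adds at most
$$N_u\left(\frac{\beta(W_u+W_v)}{N}-\frac{\beta W_u}{N_u}\right)^+
\le\beta W_v\cdot\frac{N_u}{N}\le\beta W_v\left(H(N)-H(N_v)\right)$$
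to the radii that came from $R_u$.
Symmetrically, it adds at most $\beta W_u(H(N)-H(N_u))$ to the other radii in
$R_v$.
Adding the inductive bounds on $E_u$ and $E_v$ gives $\beta(W_u+W_v)H(N)$.
\end{proof}

Define
$$G_x(Z)=L_x+\sum_{h\in R_x}\max\{d(x,Z),h\},\qquad G(Z)=\sum_{x\in S}G_x(Z).$$

\begin{lemma}\label{sandwich2}
At the end of the modified algorithm, for all $k\le s$ and all $Z\subseteq[n]$ with
$1\le|Z|\le k$,
$$\cost(Z)\le G(Z)\le\frac{\rho_k}{1-3\delta}\cdot\cost(Z).$$
\end{lemma}
\begin{proof}
Fix $Z$ and abbreviate $G_x(Z)$ and $G(Z)$ to $G_x$ and $G$.
Lines~3, 7 and~8 act as in the proof of Lemma~\ref{sandwich}.
In particular, line~8 adds $G_u$ to $G_v$.
Operation (a) increases $G_x$ by a nonnegative amount, at most the increase in
$E_x$.
Operation (c) preserves $G_x$: as $d(x,Z)$ is $0$ or a power of $1+\delta$, the map
$h\mapsto\max\{d(x,Z),h\}$ is affine on each cell.
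When (b) lowers $h$ to $\theta=\gamma W_x/N_x$, it increases $L_x$ by $h-\theta$
and $G_x$ by
$$\left(\min\{d(x,Z),h\}-\theta\right)^+\le h-\theta.$$

Let $C_x$ be the total increase in $G_x$ due to (b), where line~8 adds $C_u$ to
$C_v$.
Then $C_x\le L_x$.
We claim that $C_x\le2G_x/\gamma$ always.
As $G_x$ never decreases and both sides add up in line~8, only the operations
increasing $C_x$ need to be checked.
After such an operation, $d(x,Z)>\theta$ and so $G_x\ge N_x\theta=\gamma W_x$.
By~(\ref{balance}) and Lemma~\ref{floor},
$$C_x\le L_x\le W_x+E_x\le2W_x\le\frac{2G_x}{\gamma}.$$

With $E=\sum_{x\in S}E_x$ and $\Delta$ the sum of $w$ over the run, we now have
$$\cost(Z)\le G\le\cost(Z)+k\Delta+E+\frac{2G}{\gamma}.$$
By~(\ref{balance}), $G-E\ge\sum_{x\in S}W_x=(s+1)\Delta$.
Eliminating $\Delta$ and using $\rho_k\le s+1$,
$$G-E\le\rho_k\left(\cost(Z)+\frac{2G}{\gamma}\right)
\le\rho_k\cdot\cost(Z)+2\delta G.$$
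Finally, $E\le\delta\sum_{x\in S}W_x\le\delta G$ by Lemma~\ref{floor}.
\end{proof}

\begin{theorem}\label{compact}
For each $0<\delta\le1$, there is a deterministic $s$-point algorithm that stores
$O((s/\delta)\log((s\log n)/\delta))$ numbers and gives a
$((1+\delta)\rho_k)$-approximation to {\sc ultrametric $k$-median} for all
$1\le k\le s$.
\end{theorem}
\begin{proof}
First take $\delta\le1/6$ as above.
After (c), the radii in $R_x$ are either all $0$ or lie in an interval whose
endpoints have ratio $\gamma/\beta$, with at most one value per cell.
So they take $O((1/\delta)\log(\gamma/\beta))$ values.
Line~7 and (a) each create at most one new value per multiset.
Distances within $S$ need not be stored because they can be queried again.

As $G(Z)-F(Z)$ does not depend on $Z$, line~11 minimizes $G$ by
Lemma~\ref{greedy}.
By Lemma~\ref{sandwich2}, the ratio with respect to the unrounded distances is at
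most $\rho_k(1+\delta)/(1-3\delta)\le(1+8\delta)\rho_k$.
Running the algorithm with $\delta/8$ in place of $\delta$ completes the proof.
\end{proof}

\section{Lower bounds}\label{seclow}

The matching lower bound needs only one nontrivial level.
It is in the spirit of the lower bound of Bose et al.~\cite{BKMT03} for counting
frequencies.

\begin{theorem}\label{detlower}
For all $1\le k\le s$ and all constants $c<\rho_k$, {\sc ultrametric $k$-median}
has no deterministic $s$-point $c$-approximation algorithm.
For $s<k$, the same holds for every constant $c$.
\end{theorem}
\begin{proof}
Run the algorithm with all positive distances equal to $1$, and let $Z$ be its
output.
Join each point by an edge to the points kept when it arrives.
Every queried pair of distinct points is an edge.
Each point has at most $s$ earlier neighbors, so the graph has a proper coloring
with $s+1$ colors.

For distinct $x$ and $y$, set $d(x,y)=1/n$ if they have the same color and both
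lie outside $Z$, and $d(x,y)=1$ otherwise.
This ultrametric agrees with all answers, so the algorithm outputs $Z$ on it, at a
cost of at least $n-k$.

If $k\le s$, then the $k$ largest color classes contain at least $kn/(s+1)-k$
points outside $Z$.
With one center for each of these classes, all such points are within $1/n$ of a
center.
So the optimal cost is at most $n/\rho_k+k+1$.
If $s<k$, then every class gets a center, and the optimal cost is at most $k+1$.
Now let $n\to\infty$.
\end{proof}

For $k\le s$, we have $\rho_k\le1+\epsilon$ if and only if
$s\ge k-1+\lceil k/\epsilon\rceil$.
So Theorems~\ref{main} and~\ref{detlower} give the count promised in the
introduction.
Monte Carlo algorithms also need $\Omega(k/\epsilon)$ points:

\begin{theorem}
Let $1\le k\le s$, and let $n$ be a multiple of $26s$.
For each randomized $s$-point algorithm, there is an ultrametric on $[n]$ on which,
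with probability greater than $2/3$, the output costs more than $1+k/(65s)$ times
the optimum.
\end{theorem}
\begin{proof}
Put $m=13s$ and cut the stream into $m$ early blocks followed by $m$ late blocks,
each of $b=n/(2m)$ points.
Pick a uniformly random matching of size $k$ between the early and the late blocks.
Distinct points are at distance $1/20$ if they lie in the same block or in matched
blocks, and at distance $1$ otherwise.
With one center per matched pair, the optimal cost is at most
$b(2m-2k)+2kb/20=b(2m-1.9k)$.

Fix the algorithm's coins.
The first half of the run does not depend on the matching.
Fix a set $K$ of $s$ early blocks containing all points kept at the end of that
half.
The output $Z$ is determined by the matched pairs that involve $K$, and the
expected number of these pairs is $ks/m=k/13$.
Conditioned on them, the other pairs form a uniformly random matching of size at
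most $k$ between $m-s$ early blocks and at least $m-s$ late blocks.
So each point of $Z$ lies in one of the other pairs with probability at most
$k/(m-s)\le1/12$.

The number $X$ of matched pairs meeting $Z$ therefore has expectation at most
$k/13+k/12<k/6$.
By Markov's inequality, $X<k/2$ with probability greater than $2/3$.
In that event,
$$\cost(Z)\ge b(2m-k-X)>b(2m-1.5k)\ge\left(1+\frac{k}{5m}\right)b(2m-1.9k).$$
Averaging over the coins yields a fixed matching with the stated property.
\end{proof}

\section{Hitting all large balls}\label{secballs}

Say that an $s$-point algorithm {\em hits $\epsilon$-large balls} if, for every
$n$ and every ultrametric on $[n]$, it ends with a kept point in each ball of more
than $\epsilon n$ points.
This is a weak form of finding hierarchical heavy hitters~\cite{CKMS03}.
Hershberger et al.~\cite{HSST05} prove a lower bound for a version that must
approximate frequencies after discounting heavy descendants, whereas we ask for no
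frequencies.
Like the adversary of Cormode and Vesel\'y~\cite{CV20} for quantiles, ours
continues the stream where the algorithm has forgotten the most.

Fix a deterministic $s$-point algorithm that hits $\epsilon$-large balls, where
$\epsilon\le1/4$.
Let $m=2^p$ be the largest power of $2$ not exceeding $1/(2\epsilon)$, and let $T$
be a large integer.
The stream starts with $s+1$ points at mutual distance $1$, each labeled $0$.
Then come $T$ blocks of $m$ points each, so $n=s+1+Tm$.

Just before block $i$, let $P$ be the set of points so far.
Call a ball $B\ne P$ of $(P,d)$ {\em lost} if it contains no kept point.
There is always a lost singleton because $|P|>s$.
The {\em value} of a ball is its size plus the label of its earliest point.
Let $V_i$ be the largest value of a lost ball, attained by $B$.
Define
$$a(B)=\min\{d(x,y)\mid x\in B,\ y\in P\setminus B\},$$
and let $f(B)\ge0$ be the largest distance in $(P,d)$ that is less than $a(B)$.
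The diameter of $B$ is at most $f(B)$.
Label the points of block $i$ with $V_i$ and {\em attach} the block to $B$, as
follows.
\begin{itemize}
\item Choose $f(B)<r_1<r_2<\cdots<r_p<r<a(B)$.
\item View the new points as the leaves of a complete binary tree.
Two of them are at distance $r_\ell$ if their lowest common ancestor has height
$\ell$.
\item Put each new point at distance $r$ from each point of $B$ and at distance
$d(y,B)$ from each $y\in P\setminus B$.
\end{itemize}
The distance from a new point to $y\in P$ equals $\max\{r,d(x,y)\}$ for any
$x\in B$, so $d$ remains an ultrametric.
Define $V_{T+1}$ in the same way at the end of the stream.
As $B$ is still a lost ball after block $i$, we have
$V_1\le V_2\le\cdots\le V_{T+1}$.

\begin{lemma}\label{hidden}
$V_{T+1}\le\epsilon n$.
\end{lemma}
\begin{proof}
Start from a lost ball of value $V_{T+1}$ at the end of the stream.
If its earliest point lies in a block, pass to the ball that this block was
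attached to, and repeat until the earliest point is one of the first $s+1$.
List the sets visited in chronological order as $B_1,B_2,\ldots,B_q$.
Each $B_j$ is taken as it was when chosen.
Let $P_j$, $a_j$ and $f_j$ be $P$, $a(B_j)$ and $f(B_j)$ at that time, so
$P_q=[n]$.
Let $c_j$ be the earliest point of $B_j$.

All points of $B_j$ are discarded before any point of $B_{j+1}$ arrives.
So $U=B_1\cup\cdots\cup B_q$ is a disjoint union with no point kept at the end.
By the definition of values and labels, $|U|=V_{T+1}$.
It suffices to construct an ultrametric $d'$ that agrees with $d$ on all queried
pairs and has $U$ as a ball.

Let $j<q$.
As $c_j\notin B_{j+1}$ and $c_{j+1}$ lies in a block attached to $B_j$, we have
$a_{j+1}\le d(c_j,c_{j+1})<a_j$.
By the ultrametric inequality,
\begin{equation}\label{close}
d(c_j,c_q)<a_j\qquad\text{for all }j\le q.
\end{equation}

Next, we claim that for $j<q$, all distances from $c_{j+1}$ to other points exceed
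$f_j$.
This holds when the block of $c_{j+1}$ is created.
Suppose that a later block is attached to a ball $B$.
If $c_{j+1}\notin B$, then the new distances from $c_{j+1}$ repeat an old one.
If $c_{j+1}\in B$, then $a(B)$ is an old distance from $c_{j+1}$, so $a(B)>f_j$.
As $f_j$ is a distance between old points, $f(B)\ge f_j$, and the new distances
exceed $f(B)$.
This proves the claim.
In particular $a_{j+1}>f_j$, and so $f_{j+1}\ge f_j$.
Hence every $B_j$ has diameter at most $f_q$.

Choose $\sigma$ with $f_q<\sigma<a_q$, and define the symmetric function $d'$ by
$$d'(x,y)=\begin{cases}
\min\{d(x,y),\sigma\},&x,y\in U,\\
d(c_q,y),&x\in U,\ y\notin U,\\
d(x,y),&x,y\notin U.
\end{cases}$$
Every $y\notin U$ has $d(c_q,y)\ge a_q>\sigma$.
So $d'$ arises from the subspace $([n]\setminus U)\cup\{c_q\}$ by replacing $c_q$
with an ultrametric space whose diameter is less than the distance from $c_q$ to
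the rest.
Thus $d'$ is an ultrametric with $U$ as a ball.

Finally, consider a queried pair $\{x,y\}$ with $x\in B_j$.
Then $y\in P_j$, because $x$ had been discarded when $B_j$ was chosen.
If $y\in U$, then $y\in B_j$, because points from different sets among
$B_1,\ldots,B_q$ are never available together.
So $d(x,y)\le f_q<\sigma$ and $d'(x,y)=d(x,y)$.
If $y\notin U$, then $d(x,y)=d(c_j,y)\ge a_j$.
By~(\ref{close}), this equals $d(c_q,y)=d'(x,y)$.
\end{proof}

So the values must grow slowly.
The next lemma says that slow growth forces the algorithm to keep many points from
many recent blocks.

\begin{lemma}\label{recent}
Let $1\le j<i\le T+1$.
Right after block $i-1$, the number of kept points from block $i-j$ is at least
$$\frac{m}{2(V_i-V_{i-j})+1}-j.$$
\end{lemma}
\begin{proof}
Let $\ell\ge0$ be the least integer with $2^\ell>V_i-V_{i-j}$.
Then $2^\ell\le2(V_i-V_{i-j})+1$.
If $\ell>p$, the bound is negative, so assume $\ell\le p$.
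Take the numbers $r_1,\ldots,r_p$ of block $i-j$ and put $r_0=0$.
The balls of radius $r_\ell$ centered in this block are $m/2^\ell$ disjoint sets.
Each has $2^\ell$ points of the block and no earlier point.
So each has value at least $V_{i-j}+2^\ell>V_i$ and thus contains a kept point.

The points of a later block all have the same distance to a given point of block
$i-j$.
So each of the $j-1$ later blocks meets at most one of these balls.
Every other ball contains a kept point from block $i-j$ itself.
\end{proof}

\begin{theorem}\label{balls}
Every deterministic $s$-point algorithm that hits $\epsilon$-large balls has
$s=\Omega((1/\epsilon)\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
Put $J=\lfloor\sqrt m\rfloor$.
As $\epsilon n\le\epsilon(s+1)+T/2$, we may take $T$ so large that
$\epsilon n\le T+1-J$.
For each $j\in[J]$, telescoping and Lemma~\ref{hidden} give
$$\frac{1}{T+1-J}\sum_{i=J+1}^{T+1}\left(V_i-V_{i-j}\right)
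\le\frac{j\,V_{T+1}}{T+1-J}\le j.$$
Sum the bound of Lemma~\ref{recent} over $j\in[J]$ and average over
$J<i\le T+1$.
Because $t\mapsto m/(2t+1)$ is convex and decreasing on $[0,\infty)$,
$$s\ge\sum_{j=1}^J\left(\frac{m}{2j+1}-j\right)
\ge\frac m3\ln(J+1)-J^2\ge\frac m6\ln m-m.$$
Now use $m>1/(4\epsilon)$.
\end{proof}

We do not know whether Theorem~\ref{balls} is tight, or whether the $\log\log n$
term in Theorem~\ref{compact} is necessary.

\begin{thebibliography}{99}
\bibitem{BICS10}
R.~Berinde, P.~Indyk, G.~Cormode and M.~J. Strauss.
Space-optimal heavy hitters with strong error bounds.
{\em ACM Transactions on Database Systems}, 35(4), 2010.

\bibitem{BKMT03}
P.~Bose, E.~Kranakis, P.~Morin and Y.~Tang.
Bounds for frequency estimation of packet streams.
In {\em SIROCCO}, 2003.

\bibitem{BFL16}
V.~Braverman, D.~Feldman, H.~Lang, A.~Statman and S.~Zhou.
New frameworks for offline and streaming coreset constructions.
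arXiv:1612.00889.

\bibitem{Cha18}
C.-L. Chang.
Metric $1$-median selection: Query complexity vs.\ approximation ratio.
arXiv:1509.05662.

\bibitem{Cha19}
C.-L. Chang.
On ultrametric $1$-median selection.
arXiv:1909.02400.

\bibitem{CWZ23}
V.~Cohen-Addad, D.~P. Woodruff and S.~Zhou.
Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space.
In {\em FOCS}, 2023. arXiv:2310.02882.

\bibitem{CKMS03}
G.~Cormode, F.~Korn, S.~Muthukrishnan and D.~Srivastava.
Finding hierarchical heavy hitters in data streams.
In {\em VLDB}, 2003.

\bibitem{CV20}
G.~Cormode and P.~Vesel\'y.
A tight lower bound for comparison-based quantile summaries.
In {\em PODS}, 2020.

\bibitem{CF25}
M.~Costa and E.~Farokhnejad.
Deterministic $k$-median clustering in near-optimal time.
In {\em ICALP}, 2025. arXiv:2504.15115.

\bibitem{DWJ25}
A.~Draganov, P.~Weber, R.~J{\o}rgensen, A.~Beer, C.~Plant and I.~Assent.
Ultrametric cluster hierarchies: I want 'em all!
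In {\em NeurIPS}, 2025. arXiv:2502.14018.

\bibitem{GLPW16}
M.~Ghashami, E.~Liberty, J.~M. Phillips and D.~P. Woodruff.
Frequent directions: Simple and deterministic matrix sketching.
{\em SIAM Journal on Computing}, 45(5), 2016.

\bibitem{HM04}
S.~Har-Peled and S.~Mazumdar.
On coresets for $k$-means and $k$-median clustering.
In {\em STOC}, 2004.

\bibitem{HSST05}
J.~Hershberger, N.~Shrivastava, S.~Suri and C.~D. T\'oth.
Space complexity of hierarchical heavy hitters in multi-dimensional data streams.
In {\em PODS}, 2005.

\bibitem{MG82}
J.~Misra and D.~Gries.
Finding repeated elements.
{\em Science of Computer Programming}, 2(2), 1982.

\bibitem{Ste05}
M.~Steel.
Phylogenetic diversity and the greedy algorithm.
{\em Systematic Biology}, 54(4), 2005.

\bibitem{WWXZ26}
L.~Wang, D.~P. Woodruff, S.~Xie and S.~Zhou.
Space-optimal streaming algorithms via efficient encodings.
arXiv:2611.40650.
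\end{thebibliography}

\end{document}
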